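\documentclass{amsart}
\usepackage{amssymb,stmaryrd}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\HSeq}{\mathrel{\sslash}}
\newcommand{\Seq}{\Rightarrow}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Hull}{\overline{\mathcal{C}}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\GG}{\mathfrak{G}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\RC}{\mathrm{R}\mathcal{C}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\emp}{\varnothing}
\let\phi\varphi

\title[Do\v{s}en's Principle for Relational Hypersequents]{Do\v{s}en's Principle for Relational Hypersequents: Cut-free Completeness over Horn Frame Classes}
\author{Claude}
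\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Relational hypersequent calculi are designed to obey Do\v{s}en's principle: only the structural rules vary from one modal logic to another. Burns and Zach proved cut-free completeness for K, T, and D, and asked whether B and S4 have complete calculi of this kind. We determine which frame classes have one, among all classes defined by definite Horn conditions without equality, with or without seriality. The positive results use Parisi's calculus RK with at most three further structural rules. The negative results allow any sound structural rules, and any logical rules that are sound in every Kripke model and have the signed subformula property. In this sense, K, D, T, KB5, and S5 have calculi complete for hypersequents; KB, KDB, and KTB have calculi complete for sequents but none complete for hypersequents; and the other seven logics of the modal cube, including S4, have neither.
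\end{abstract}

\maketitle

\section{Introduction}

A relational hypersequent is a list of sequents that are evaluated at successive worlds of a Kripke model. Such lists occur as the 2-sequents of Masini \cite{Masini} and the linear nested sequents of Lellmann \cite{Lellmann}. Building on Restall's treatment of S5 \cite{Restall}, Parisi \cite{Parisi} used them to give calculi for several modal logics that share all their logical rules and differ only in their structural rules. This requirement is known as Do\v{s}en's principle.

Whether the principle can be combined with cut-free completeness depends on the logic. Burns and Zach \cite{BZ} proved that Parisi's calculi for K, T, and D derive every valid hypersequent without cut. The same holds for S5 \cite{Restall,Parisi}. They left two problems: whether his calculi for B, K4, and S4 are cut-free complete, and whether B or S4 has \emph{any} cut-free complete hypersequent calculus obeying the principle. Tanter \cite{Tanter} solved the first. Without cut, the calculi for K4 and S4 miss a valid sequent, and those for KB and KTB miss a valid hypersequent. He left open whether the latter two derive all valid sequents. His results concern particular rules, so they leave the second problem open. The cut-free calculus for KB of Gor\'e and Lellmann \cite{GL} has a special modal rule for symmetry.

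We solve the second problem for relational hypersequents, and we do so for every class $\CC$ of frames defined by equality-free definite Horn conditions, with or without seriality. We take the principle to require that logical rules be sound in all Kripke models, so that frame conditions enter only through structural rules. We take cut-freeness to require that logical rules have the subformula property with polarities respected. No other restriction is placed on the rules for~$\Box$.

The answer depends on the edges that $\CC$ forces among the worlds of a single branch. A calculus complete for sequents exists exactly when the resulting conditions on branches (with seriality, if it holds) determine the logic of $\CC$, and no forced edge jumps over a cluster. One further condition characterizes completeness for hypersequents. Whenever a complete calculus exists, Parisi's logical rules and at most three added structural rules suffice. The theorem of Burns and Zach is a special case, and infinitely many other logics are covered.

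Section~\ref{sec:calc} fixes the notion of calculus, and Section~\ref{sec:rules} derives structural rules from the forced edges. Section~\ref{sec:comp} proves completeness, and also answers Tanter's question about KB and KTB affirmatively. Section~\ref{sec:fail} proves the negative results. The classification is Theorem~\ref{main} in Section~\ref{sec:class}.

Several ideas come from earlier work. Hemaspaandra and Schnoor \cite{HS} and Michaliszyn and Otop \cite{MO} studied the edges that Horn conditions force on paths and trees, in order to classify complexity. Our counter-example construction extends that of \cite{BZ}, including its treatment of reflexivity. Its use of maximal sequents is a static form of the restart rule of \cite{GL}. Proposition~\ref{sim} and the examples in Propositions~\ref{fail-inf} and~\ref{fail-B} adapt constructions of Tanter \cite{Tanter}.

\section{Relational hypersequent calculi}\label{sec:calc}

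Formulas are built from variables by $\lnot$, $\land$, and $\Box$, with $\lor$, $\to$, and $\Diamond$ defined as usual. We identify a sequent $\Gamma\Seq\Delta$ with the finite set of \emph{signed formulas} $\{+\phi:\phi\in\Gamma\}\cup\{-\phi:\phi\in\Delta\}$. Thus $\emp$ is the empty sequent. A world \emph{realizes} $+\phi$ if $\phi$ is true there, and $-\phi$ if $\phi$ is false there.

\begin{definition}
A \emph{hypersequent} is a nonempty list $H=S_0\HSeq\dots\HSeq S_n$ of sequents, its \emph{components}. A \emph{branch} of a frame $\langle W,R\rangle$ is a finite or infinite sequence $w_0,w_1,\dots$ with $w_iRw_{i+1}$; repetitions are allowed. A model is a \emph{counter-example} to $H$ if it has a branch $w_0,\dots,w_n$ such that each $w_i$ realizes all members of $S_i$. $H$ is \emph{valid} on a class of frames if no model on those frames is a counter-example to it.
\end{definition}

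We write $|H|$ for the number of components and $\emp^m$ for a list of $m$ empty components. Put $I(\Gamma\Seq\Delta)=\bigwedge\Gamma\to\bigvee\Delta$ and $I(S\HSeq H)=I(S)\lor\Box I(H)$. A model is a counter-example to $H$ iff $I(H)$ is false somewhere in it. So classes with the same modal logic have the same valid hypersequents.

The calculus RK is given in Table~\ref{tab:RK}. We do \emph{not} include cut in it.

\begin{table}[ht]
\caption{Rules of RK. The contexts $G$, $G'$ may be empty.}\label{tab:RK}
\small
\[
\begin{array}{c}
\hline\\[-1ex]
\phi\Seq\phi\qquad
\dfrac{G\HSeq S\HSeq G'}{G\HSeq S\cup S'\HSeq G'}\,\mathrm{W}\qquad
\dfrac{H}{\emp\HSeq H}\,\mathrm{EWL}\qquad
\dfrac{H}{H\HSeq\emp}\,\mathrm{EWR}\\[3ex]
\dfrac{G\HSeq S,-\phi\HSeq G'}{G\HSeq S,+\lnot\phi\HSeq G'}\,\lnot\mathrm{L}\qquad
\dfrac{G\HSeq S,+\phi\HSeq G'}{G\HSeq S,-\lnot\phi\HSeq G'}\,\lnot\mathrm{R}\\[3ex]
\dfrac{G\HSeq S,+\phi_i\HSeq G'}{G\HSeq S,+(\phi_1\land\phi_2)\HSeq G'}\,{\land}\mathrm{L}_i\qquad
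\dfrac{G\HSeq S,-\phi\HSeq G'\quad G\HSeq S,-\psi\HSeq G'}{G\HSeq S,-(\phi\land\psi)\HSeq G'}\,{\land}\mathrm{R}\\[3ex]
\dfrac{G\HSeq S\HSeq S',+\phi\HSeq G'}{G\HSeq S,+\Box\phi\HSeq S'\HSeq G'}\,\Box\mathrm{L}\qquad
\dfrac{G\HSeq S\HSeq\{-\phi\}}{G\HSeq S,-\Box\phi}\,\Box\mathrm{R}\\[3ex]
\hline
\end{array}
\]
\end{table}

The set $\Sub(H)$ of \emph{signed subformulas} of $H$ is obtained from the signed formulas in $H$ by repeatedly passing to immediate subformulas. The sign is reversed under $\lnot$ and kept under $\land$ and $\Box$.

\begin{definition}\label{dosen}
An inference, with finitely many premises, is \emph{sound} on a frame if every model on that frame which is a counter-example to the conclusion is a counter-example to some premise.

An inference is \emph{logical} if it is sound on all frames and every signed formula in its premises is a signed subformula of its conclusion.

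A \emph{structural schema} is an inference figure in which each component is a finite, possibly empty, union of sequent variables. It is sound on a frame if all its instances are.

A \emph{Do\v{s}en calculus} for a class $\CC$ of frames consists of any set of logical inferences, together with the instances of any set of structural schemata sound on all frames in $\CC$. It is \emph{sequent complete} if it proves every sequent valid on $\CC$, and \emph{hypersequent complete} if it proves every such hypersequent.
\end{definition}

Logical inferences need not be given by schemata. A structural rule with hypersequent contexts, or with conditions on their lengths, is a set of structural schemata. Thus all the calculi of \cite{Parisi}, as presented in \cite{BZ}, are Do\v{s}en calculi once cut is removed.

\begin{definition}
A \emph{Horn class} is the class of all frames, or of all serial frames, satisfying some set of sentences $\forall\bar x(\alpha_1\land\dots\land\alpha_k\to\alpha)$, where $k\ge0$ and $\alpha_1,\dots,\alpha_k,\alpha$ have the form $xRy$. A class is \emph{serial} if all its frames are.
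\end{definition}

From now on $\CC$ is a Horn class.

\begin{definition}
The frame $\FF_n$ has worlds $0,\dots,n$. It has an edge $i\to j$ iff $w_iRw_j$ holds for every branch $w_0,\dots,w_n$ of every frame in $\CC$. These frames increase with $n$, and $\FF_\omega$ is their union.

The \emph{hull} $\Hull$ consists of the frames in which $i\mapsto w_i$ is a homomorphism from $\FF_n$ for every branch $w_0,\dots,w_n$, and which are serial if $\CC$ is.
\end{definition}

Clearly $\CC\subseteq\Hull$. Equality holds if each defining sentence has the form $x_0Rx_1\land\dots\land x_{n-1}Rx_n\to x_iRx_j$, as reflexivity, symmetry, and transitivity do.

\begin{prop}\label{basic}\leavevmode
\begin{enumerate}
\item For $m,n\le\omega$, every branch of $\FF_n$ indexed by the worlds of $\FF_m$ is a homomorphism $\FF_m\to\FF_n$.
\item $\FF_\omega\in\CC$. If $\CC$ is not serial, every $\FF_n$ is in $\CC$. If $\CC$ is serial, $\FF_n$ is the restriction of $\FF_\omega$ to $[0,n]$.
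\end{enumerate}
\end{prop}

\begin{proof}
(1) Let $m,n$ be finite, let $f$ be the given branch, and let $i\to j$ in $\FF_m$. If $w_0,\dots,w_n$ is a branch of a frame in $\CC$, so is $w_{f(0)},\dots,w_{f(m)}$. Hence $w_{f(i)}Rw_{f(j)}$, which shows $f(i)\to f(j)$. The infinite cases follow by taking unions.

(2) For $n\le\omega$, close the successor relation on the worlds of $\FF_n$ under the defining Horn sentences. By induction on the closure process, every edge obtained is in $\FF_n$. If $n=\omega$ or $\CC$ is not serial, the closure is a frame in $\CC$, and so it contains all edges of $\FF_n$. The last claim holds because finite branches of serial frames can be prolonged.
\end{proof}

A \emph{labelled frame} $(\GG,\mu)$ assigns a set $\mu(v)$ of signed formulas to each world. The hypersequent $S_0\HSeq\dots\HSeq S_n$ \emph{fits} it if $S_i\subseteq\mu(v_i)$ along some branch $v_0,\dots,v_n$.

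\begin{prop}\label{fit}
Let $\GG\in\Hull$, and take an instance of a structural schema sound on $\CC$. If its conclusion fits $(\GG,\mu)$, so does one of its premises. Consequently, everything provable in a Do\v{s}en calculus for $\CC$ is valid on $\Hull$.
\end{prop}

\begin{proof}
Let the conclusion fit along $v_0,\dots,v_n$. If $\CC$ is serial, prolong this branch infinitely. In either case we have a homomorphism $v$ into $\GG$ from a frame in $\CC$, namely $\FF_n$ or $\FF_\omega$. For each sequent variable $X$, make a new propositional variable $p_X$ true at $i$ iff the sequent substituted for $X$ is included in $\mu(v_i)$. This model is a counter-example to the conclusion of the instance $X\mapsto\{+p_X\}$. So it is a counter-example to a premise of that instance, along some branch $f$. The corresponding original premise fits along $v\circ f$.

Taking $\mu(v)$ to be everything realized at $v$ in a given model shows that the schema is sound on $\GG$. The last claim follows by induction on derivations.
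\end{proof}

\section{Structural rules for Horn classes}\label{sec:rules}

An edge $i\to j$ of $\FF_n$ ($n\le\omega$) is \emph{long} if $j\ge i+2$ and \emph{backward} if $j<i$. A world is \emph{cyclic} if it lies on a cycle, loops included. A \emph{cluster} is an equivalence class under mutual reachability in zero or more steps. The clusters of $\FF_n$ are intervals.

\begin{definition}
An edge $i\to j$ of $\FF_n$ is a \emph{shortcut} if some $k$ with $i<k<j$ belongs neither to the cluster of $i$ nor to that of $j$. We say that $\CC$ \emph{has a shortcut} if some $\FF_n$ with $n<\omega$ has one.
\end{definition}

For transitive frames, $0\to2$ is a shortcut of $\FF_2$. For equivalence relations it is not, since $\FF_2$ is then a single cluster.

When $\FF_\omega$ has a cycle, let $c$ be its least cyclic world, let $n_0$ be least such that $\FF_{n_0}$ has a cycle, and put $E=\{j-i: i\to j\text{ in }\FF_\omega\}$.

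\begin{prop}\label{shape}
Suppose $\FF_\omega$ has a cycle.
\begin{enumerate}
\item For $i,j\ge c$, we have $i\to j$ in $\FF_\omega$ iff $j-i\in E$.
\item There is a number $b$ such that, for every finite $n\ge n_0$, the cyclic worlds of $\FF_n$ form the interval $[c,n-b]$, called its \emph{core}. The frames $\FF_n$ and $\FF_\omega$ agree on $[0,n-b]$.
\item If $E$ has a negative member, each core is a cluster, and $E$ is $\{-1,1\}$, or $\{-1,0,1\}$, or $1+d\ZZ$ for some $d\ge1$.
\end{enumerate}
\end{prop}

\begin{proof}
We use Proposition~\ref{basic}(1) throughout.

(1) Let $i'\to j'$ be an edge with $j'-i'=j-i$. Send $k$ to $k+i-i'$ whenever this number is at least $c$. Send the smaller $k$, if any, backwards around a cycle through $c$. This is a branch, and it takes $i',j'$ to $i,j$.

(2) Shifting a cycle shows that all worlds $\ge c$ are cyclic in $\FF_\omega$. Let $e$ be the last cyclic world of $\FF_n$; then $e\ge c$. Running through $0,\dots,e$ and then around a cycle forever gives a homomorphism $\FF_\omega\to\FF_n$ that fixes $[0,e]$. So the frames agree there, and the cyclic worlds of $\FF_n$ are those in $[c,e]$.

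Let $e'$ be the last cyclic world of $\FF_{n'}$, where $n'\ge n_0$. In $\FF_n$, go many times around a cycle through $e$ and then through $e+1,\dots,n$. The last $n'+1$ terms form a homomorphism from $\FF_{n'}$. If $n'-e'<n-e$, it sends $e'$ to a non-cyclic world, which is impossible. By symmetry, $n-e=n'-e'$.

(3) By (1), each $i\ge c$ is reachable from $i+1$ in $\FF_\omega$. The homomorphism $\FF_\omega\to\FF_n$ just given then shows that the core is a cluster.

If $k,a_1,\dots,a_{|k|}\in E$, then
\begin{equation}\label{sum}
\operatorname{sgn}(k)\,(a_1+\dots+a_{|k|})\in E.
\end{equation}
Indeed, take an edge $i\to i+k$. By (1), starting far enough to the right, there is an infinite branch whose steps between the indices $i$ and $i+k$ are $a_1,\dots,a_{|k|}$ and whose other steps are~$1$. The image of the edge gives \eqref{sum}.

Suppose $E\not\subseteq\{-1,0,1\}$. By \eqref{sum}, $k\in E$ implies $k^2\in E$. So $M=E-1$ has arbitrarily large members. It also contains $0$ and some $-a\le-2$. The finite sums of members of $M$ therefore form a group $d\ZZ$. By \eqref{sum}, adding at most $m+1$ members of $M$ to a nonnegative $m\in M$ yields a member of $M$. Fix $g\in d\ZZ$. For large $m\in M$, write $g-m=-qa+r$ with $r\in d\ZZ\cap[0,a)$. This expresses $g-m$ as a sum of at most $m/2+O(1)$ members of $M$. Hence $g\in M$, and $M=d\ZZ$.
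\end{proof}

Note that $c+b\le n_0$.

\begin{definition}
A class $\CC$ without shortcuts has
\begin{itemize}
\item \emph{type K} if $\FF_\omega$ has no cycle;
\item \emph{type T} if $\FF_\omega$ has a cycle but no backward edge;
\item \emph{type B} if $E=\{-1,1\}$ or $E=\{-1,0,1\}$;
\item \emph{type Z} if $E=1+d\ZZ$.
\end{itemize}
In types T and B put $d=1$ if $0\in E$, and $d=2$ otherwise. In type Z, we say that $\CC$ has \emph{wide entry} if some $\FF_n$ has a long edge from $c-1$, and \emph{wide exit} if some $\FF_n$ has a long edge to $n-b+1$.
\end{definition}

All congruences below are modulo $d$. Outside type K we have $1-d\in E\subseteq1+d\ZZ$, so every core has at least $d$ worlds. In type T, $d=1$.

\begin{prop}\label{edges}
Suppose $\CC$ has no shortcuts. If $\FF_n$ has no cycle, its only edges are $i\to i+1$. Otherwise let $[c,e]$ be its core.
\begin{enumerate}
\item Every edge other than those of the form $i\to i+1$ lies within the core or, in type Z only, is a long edge from $c-1$ into the core or from the core to $e+1$.
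\item With wide entry, $c-1\to j$ for all $j\equiv c$ in the core.
\item With wide exit, $i\to e+1$ for all $i\equiv e$ in the core.
\end{enumerate}
\end{prop}

\begin{proof}
Loops and backward edges lie on cycles. If $i\to j$ is long, each of $i+1$ and $j-1$ shares a cluster with $i$ or $j$. So both are cyclic, there is a backward edge, and the type is Z. Thus $i\ge c-1$ and $j\le e+1$. If both were equalities, the edge would be a shortcut. This proves the first claim and (1).

For (2), let $c-1\to j_0$ be a long edge of $\FF_\omega$. Replacing $j_0$ by $j$ in $0,1,2,\dots$ gives a branch, since $j\equiv j_0>c$. So $c-1\to j$ in $\FF_\omega$, and hence in $\FF_n$.

For (3), let $i'\to e'+1$ be long in $\FF_{n'}$, whose core is $[c,e']$. Then $i'<e'$ and $i'\equiv e'$. Send $e'+l$ to $e+l$ for $0\le l\le b$. Send each $k<e'$ to a world of $[c,e]$ congruent to $k+e-e'$, choosing $i$ for $k=i'$. This is a branch of $\FF_n$, so $i\to e+1$.
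\end{proof}

\begin{definition}
If $\CC$ has no shortcuts, $\RC$ is RK together with the applicable rules of Table~\ref{tab:RC}. If $\CC$ is serial, it also has the rule Drop: from $H\HSeq\emp$ infer $H$.
\end{definition}

\begin{table}[ht]
\caption{Structural rules with conclusion $S_0\HSeq\dots\HSeq S_n$, where $n\ge n_0$ and $e=n-b$.}\label{tab:RC}
\small
\begin{tabular}{llll}
\hline
Rule & Types & Premise & Conditions\\ \hline
EC$_d$ & T, B, Z & $S_0\HSeq\dots\HSeq S_{i+d-1}\HSeq S_i\HSeq\dots\HSeq S_n$ & $c\le i\le e-d+1$\\[.5ex]
Rev & B & $S_e\HSeq S_{e-1}\HSeq\dots\HSeq S_c$ & \\[.5ex]
Copy & Z & the conclusion with its $j$th & $i,j\in[c,e]$ and $i\equiv j$;\\
 & & component replaced by $S_i$ & $j=c$ only with wide entry;\\
 & & & $j=e$ only with wide exit\\ \hline
\end{tabular}
\end{table}

In each rule of the table, the indices in the premise form a branch of $\FF_n$, by Propositions~\ref{shape} and~\ref{edges}. So the rules are sound on $\CC$, and $\RC$ is a Do\v{s}en calculus. For K and D it is the calculus of \cite{BZ}. For T it is that calculus with Drop added, which is derivable from W and EC$_1$.

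\section{Cut-free completeness}\label{sec:comp}

In this section $\CC$ has no shortcuts. The additional condition needed for hypersequents is the following.
\begin{itemize}
\item[$(\dagger)$] $\CC$ has type K; or it has type T and $c\to c$ in $\FF_{c+1}$; or it has type Z and either it is serial or $c+1\to c$ in $\FF_{c+1}$.
\end{itemize}

Fix a hypersequent $H$ unprovable in $\RC$, and assume that $H$ is a single sequent or that $(\dagger)$ holds. We construct a counter-example to $H$ on a frame in $\Hull$. The idea is to grow a tree as for K, but to insert a block of worlds lying on cycles whenever unprovability permits it. The remaining worlds will then never be forced onto a cycle.

All sequents considered are subsets of the finite set $\Sub(H)$. We call a hypersequent \emph{open} if it is unprovable. The \emph{core} of $S_0\HSeq\dots\HSeq S_n$, for $n\ge n_0$, consists of the positions $c,\dots,n-b$.

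\begin{definition}
A sequent $S$ is \emph{reduced} if it contains no pair $+p,-p$; contains $\mp\phi$ whenever it contains $\pm\lnot\phi$; contains $+\phi$ and $+\psi$ whenever it contains $+(\phi\land\psi)$; and contains $-\phi$ or $-\psi$ whenever it contains $-(\phi\land\psi)$.

Put $S^\Box=\{+\phi:+\Box\phi\in S\}$. The \emph{demands} of $S$ are the sequents $\{-\psi\}$ with $-\Box\psi\in S$, and also $\emp$ if $\CC$ is serial.

A hypersequent $G$ is \emph{endless} if $G\HSeq\emp^m$ is open for all $m$.
\end{definition}

\begin{prop}\label{open}
An open hypersequent remains open when we
\begin{enumerate}
\item shrink components, or pass to a nonempty list of consecutive components;
\item replace a component $S'$ by $S'\cup S^\Box$, where $S$ is its left neighbour;
\item replace a given component by a suitable reduced superset;
\item append a demand of the last component;
\item pass to the premise of a rule of $\RC$ from Table~\ref{tab:RC}.
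\end{enumerate}
\end{prop}

\begin{proof}
For (1) use W, EWL, and EWR; for (2), $\Box$L; and for (4), $\Box$R or Drop. Item (5) is immediate. For (3), choose a maximal superset that keeps the hypersequent open. If it were not reduced, an axiom with weakenings or a propositional rule would prove the hypersequent.
\end{proof}

By (1), an endless hypersequent stays endless when we shrink components or pass to an initial segment.

\begin{prop}\label{pump}
If $S_0\HSeq\dots\HSeq S_n$ is open and $i$ is in its core, then $S_0\HSeq\dots\HSeq S_i$ is endless. If $\CC$ is serial, every open hypersequent is endless.
\end{prop}

\begin{proof}
Repeat the last $d$ components of the core arbitrarily often by EC$_d$, and apply Proposition~\ref{open}(1). The second claim follows from Drop.
\end{proof}

\subsection*{The construction}

We build a labelled frame $(\GG,\lambda)$ by carrying out \emph{tasks}. A task is a triple $(h,N,G)$ such that $h\HSeq N\HSeq G$ is open, where $N$ is a sequent and the lists $h$ and $G$ may be empty. The first task has $h$ empty and $N\HSeq G=H$. Every other task is \emph{issued} by a world whose label is the last component of $h$.

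To carry out a task issued by $x$, first replace $N$ by $N\cup\lambda(x)^\Box$. One of the steps below then creates new worlds. Among them is an \emph{answer} $y$ with $\lambda(y)\supseteq N$, and we add an edge from $x$ to $y$. The first task is treated in the same way, without an issuer. All tasks issued are carried out, in $\omega$ stages.

\subsubsection*{The plain step}
This is used if the type is K, or $|h|<c$, or $h\HSeq N$ is not endless. Choose a maximal $S\supseteq N$ such that $h\HSeq S\HSeq G$ is open. It is reduced, by Proposition~\ref{open}(3). The answer is a \emph{plain} world with label $S$ and \emph{history} $h'=h\HSeq S$. It issues a task $(h',N',\text{empty})$ for each demand $N'$ of $S$. If $G$ is a nonempty list $N'\HSeq G'$, it also issues $(h',N',G')$.

\medskip
In all other cases we create a \emph{block}, by a step that depends on the type. Before giving these steps, we make two observations about types other than K.

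First, suppose $G$ is nonempty and $|h|\ge c$. Then $H$ has several components, so $(\dagger)$ holds. In type T this gives $n_0\le c+1$ and $b\le1$, so $N$ stands in the core of $h\HSeq N\HSeq G$. In type Z, either $\CC$ is serial, or $n_0\le c+1$ and $b=0$; so $h\HSeq N\HSeq G$ is endless. In both types $h\HSeq N$ is endless, and the plain step is not used.

Second, call a plain world \emph{early} if its task had $|h|<c$, and \emph{late} otherwise. The history of a late world is not endless, so all its tasks are answered by late worlds. Every task issued from a block will have $|h|>n_0$. In types B and Z it will also have $h\HSeq N$ not endless, so that its answer is late. Hence in these two types blocks are created only when $|h|=c$.

\subsubsection*{Blocks of type T}
For some $m$, the hypersequent $h\HSeq N\HSeq G\HSeq\emp^m$ is open with $N$ in its core: take $m=0$ if $G$ is nonempty, and $m$ large otherwise. Enlarge $N$ to a reduced $S_1$. Given $S_k$, duplicate it by EC$_1$ and enlarge the right copy to a reduced $S_{k+1}\supseteq S_k\cup S_k^\Box$, keeping the hypersequent open. The new copy is again in the core. By finiteness, $S_{k+1}=S_k$ for some $k>n_0$, and then $S_k^\Box\subseteq S_k$.

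The block is a single reflexive world labelled $S_k$. It issues tasks as in the plain step, with $h'=h\HSeq S_1\HSeq\dots\HSeq S_k$.

\subsubsection*{Blocks of type B}
Here $G$ is empty. Call a hypersequent $g$ \emph{interior} if $\emp^m\HSeq g\HSeq\emp^m$ is open for all $m$. The sequent $N$ is interior. Indeed, for large $m$, repeated use of EC$_d$ at position $c$ of $h\HSeq N\HSeq\emp^m$ gives a copy of $N$ with at least $m$ components on each side.

Items (1)--(3) of Proposition~\ref{open} hold for interior hypersequents. For (3), one of the finitely many supersets works for infinitely many $m$, and hence for all $m$. Padding with $\emp^{m+n_0}$ on both sides and using Rev shows that the reversal of an interior hypersequent is interior. If $0\in E$, duplicating a component also preserves being interior, by EC$_1$.

The block is a tree. Each of its worlds $x$ has an interior hypersequent $g(x)$ ending in $\lambda(x)$, where $\lambda(x)$ is maximal given the preceding components. In particular $\lambda(x)$ is reduced. The root is the answer, and its hypersequent is a maximal interior sequent containing $N$. Let $N'$ be a demand of $\lambda(x)$.
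\begin{itemize}
\item If $g(x)\HSeq N'$ is interior, choose a maximal $S\supseteq N'$ with $g(x)\HSeq S$ interior. Add a child $y$ with $g(y)=g(x)\HSeq S$, and edges in both directions between $x$ and $y$.
\item Otherwise, choose $m>n_0$ such that $\emp^m\HSeq g(x)\HSeq N'$ is not endless. It is open by Proposition~\ref{open}(4), and $x$ issues $(\emp^m\HSeq g(x),N',\text{empty})$.
\end{itemize}
If $0\in E$, make all worlds of the block reflexive.

For a child $y$ of $x$, maximality gives $\lambda(x)^\Box\subseteq\lambda(y)$. Now reverse $g(y)$, add $\lambda(y)^\Box$ to the neighbouring component $\lambda(x)$, reverse again, and delete the last component. The result is interior, so $\lambda(y)^\Box\subseteq\lambda(x)$ by maximality of $\lambda(x)$. If $0\in E$, the same argument applied to $g(x)\HSeq\lambda(x)$ gives $\lambda(x)^\Box\subseteq\lambda(x)$.

\subsubsection*{Blocks of type Z}
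Write $N\HSeq G=N_0\HSeq\dots\HSeq N_k$. We know that $h\HSeq N\HSeq G$ is endless and $|h|=c$. Let $\rho=h$ if $\CC$ has wide entry, and let $\rho$ be empty otherwise.

A \emph{ring} is a family $Q=(Q_r)_{r\in\ZZ/d\ZZ}$ of nonempty sets of sequents. Its \emph{runs} are the hypersequents $U_0\HSeq\dots\HSeq U_m$ with $U_l\in Q_l$, reading the subscript of $Q$ modulo $d$. A ring is \emph{open} if $\rho\HSeq u$ is open for every run $u$. Rings are ordered by componentwise inclusion.

For any $u=U_0\HSeq\dots\HSeq U_m$ such that $\rho\HSeq u$ is open and has a core, let $Q(u)_r$ consist of the $U_l$ with $l\equiv r$ that stand in that core. We claim that $Q(u)$ is an open ring. Its sets are nonempty because the core lies within $u$ and has at least $d$ positions. Given a run of $Q(u)$, use EC$_d$ repeatedly at position $c$ to insert a long stretch of components in front of the old core. Then use Copy to write the run into this stretch, taking its members from the old core. With wide entry, write it immediately after $\rho$. Otherwise, begin at a position greater than $c$ and divisible by $d$. Proposition~\ref{open}(1) gives the claim.

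Apply the claim to $h\HSeq N\HSeq G\HSeq\emp^m$ for large $m$. We get an open ring whose $l$th set contains $N_l$ for each $l\le k$. If $\rho$ is empty this may require rotating the indices, which is harmless, since runs of the rotated ring are segments of the original runs. Extend this ring to a maximal open ring $Q$. Then
\begin{equation}\label{max}
\text{if $\rho\HSeq u$ is open, has a core, and $Q\subseteq Q(u)$, then $Q(u)=Q$.}
\end{equation}

The worlds of the block are the pairs $(r,S)$ with $S$ a maximal member of $Q_r$. There is an edge from each $(r,S)$ to each $(r+1,S')$. The hypersequent $N\HSeq G$ fits along a branch of the block starting at some $(0,S)$, which we take as the answer. With wide entry, we add edges from the issuer to all worlds $(0,S')$.

Given worlds $(r,S)$ and $(r+1,S')$, choose a run $u$ that places $S\HSeq S'$ in the core of $\rho\HSeq u$, and places all members of $Q$ elsewhere in the core, each at its proper residue. Enlarge this occurrence of $S'$ to a reduced sequent containing $S^\Box$, keeping the hypersequent open. By \eqref{max} the enlargement is in $Q_{r+1}$, so it equals $S'$. Thus $S'$ is reduced and $S^\Box\subseteq S'$. With wide entry, the same argument for a run beginning with $S'$ gives $\lambda(x)^\Box\subseteq S'$ for the issuer $x$ and every world $(0,S')$.

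Finally, let $x=(r,S)$ and let $N'$ be a demand of $S$. Choose a run $u$ ending in $S$ at residue $r$, such that all members of $Q$ occur at their proper residues in the core of $\rho\HSeq u$, before its last component. If $\rho\HSeq u\HSeq N'$ is endless, padding it and using \eqref{max} gives $N'\in Q_{r+1}$. The demand is then met by a successor of $x$ in the block. Otherwise $x$ issues $(\rho\HSeq u,N',\text{empty})$. When its answer $y$ is created, we add an edge to $y$ from every $(r,S')$ with $(S')^\Box\subseteq\lambda(y)$.

\medskip
This completes the construction.

\begin{prop}\label{inhull}
$\GG\in\Hull$.
\end{prop}

\begin{proof}
Every demand of a label is included in the label of a successor. So $\GG$ is serial if $\CC$ is. Let $w_0,\dots,w_n$ be a branch. By Proposition~\ref{edges} we may assume that $\FF_n$ has a core $[c,e]$.

We first show that no $w_i$ with $c\le i\le e$ is plain. The only possible predecessor of an early world is its issuer, which is early and has a shorter history. So early worlds occur only at positions below $c$. Suppose $w_i$ is late. Then $w_i,\dots,w_n$ are late. If $S_0\HSeq\dots\HSeq S_m$ is the history of $w_n$, that of $w_i$ is $S_0\HSeq\dots\HSeq S_{m-n+i}$, and $c\le m-n+i\le m-b$. Moreover $m\ge n_0$. For if the chain of issuers leading to $w_n$ meets a block, the history extends a list with more than $n_0$ components; and if it does not, $w_0,\dots,w_n$ lie on that chain, so $m\ge n$. By Proposition~\ref{pump} the history of $w_i$ is endless, a contradiction.

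In type T this finishes the proof, since block worlds are reflexive. In types B and Z, a branch that leaves a block meets only late worlds afterwards. So $w_c,\dots,w_e$ lie in one block. This finishes type B, since its blocks are symmetric, and reflexive if $0\in E$.

In type Z, let $i\to j$ be an edge of $\FF_n$ with $j\ne i+1$. If $w_i$ and $w_j$ are both in the block, so are the terms between them, and $j-i\equiv1$ gives an edge from $w_i$ to $w_j$. By Proposition~\ref{edges}, two cases remain.

In the first, $i=c-1$, entry is wide, and $w_{c-1}$ is the issuer of the block's task. Then $w_c$ and $w_j$ have residue $0$, and the edge was provided.

In the second, $j=e+1$, exit is wide, and $y=w_{e+1}$ answers a task $(\rho\HSeq u,N',\text{empty})$ issued by some $(r,S)$. Then $w_e$ has residue $r$, and so $w_i=(r,S')$ for some $S'$. The history of $w_n$ is $\rho\HSeq u$ followed by exactly $b$ components, the first being $\lambda(y)$. Thus the last component $S$ of $u$ stands at the end of the core of this history. Use Copy to replace it by $S'$, add $(S')^\Box$ to $\lambda(y)$, and use Copy again to restore $S$ from its earlier occurrence. It follows that
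\[
\rho\HSeq u\HSeq\lambda(y)\cup(S')^\Box
\]
is open. By maximality in the plain step, $(S')^\Box\subseteq\lambda(y)$. So the edge from $w_i$ to $y$ was added.
\end{proof}

\begin{thm}\label{complete}
Let $\CC$ be a Horn class without shortcuts. Then $\RC$ proves every sequent valid on $\Hull$. If $(\dagger)$ holds, it proves every hypersequent valid on $\Hull$.
\end{thm}

\begin{proof}
Let $H$ be unprovable, and construct $(\GG,\lambda)$ as above. We have checked that labels are reduced, that $\lambda(x)^\Box\subseteq\lambda(y)$ for every edge from $x$ to $y$, and that every demand is met by a successor. Make $p$ true at $x$ iff $+p\in\lambda(x)$. By induction on formulas, every world realizes all members of its label: reducedness gives the atomic and Boolean cases, and the other two properties give the cases $+\Box\phi$ and $-\Box\phi$. Following the tasks that carry the successive components of $H$, we see that $H$ fits $(\GG,\lambda)$. So the model is a counter-example to $H$, and its frame is in $\Hull$ by Proposition~\ref{inhull}.
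\end{proof}

\begin{example}
For the condition $xRy\land yRz\to zRx$ we have $c=b=0$, $n_0=2$, and $d=3$. Let $S$ be $p,\Diamond\Diamond t,\Diamond\Box\Box\lnot p\Seq{}$ and let $U$ be $\Box\Box\lnot p\Seq{}$. Suppose $S$ were open. Unfolding the last formula gives $S\HSeq U$, which is too short for EC$_3$. Unfolding $\Diamond\Diamond t$ instead shows that $S\HSeq\emp\HSeq\emp$ is open, and hence so is $S\HSeq\emp\HSeq\emp\HSeq S$. We can now append $U$ and repeat the last three components. The result contains $U\HSeq\emp\HSeq S$, which is provable in RK. So $S$ is provable.
\end{example}

For the standard symmetric logics, Parisi's own rules suffice. His rule Sym reverses a hypersequent, and his EC contracts two equal adjacent components.

\begin{cor}\label{sym}
The cut-free calculi $\mathrm{RK}+\mathrm{Sym}$, $\mathrm{RK}+\mathrm{Sym}+\mathrm{Drop}$, and $\mathrm{RK}+\mathrm{Sym}+\mathrm{EC}$ are sequent complete for KB, KDB, and KTB, respectively.
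\end{cor}

\begin{proof}
Starting from an unprovable sequent, build one block of type B, reading ``interior'' as ``unprovable in the given calculus''. Reversal is available by Sym, and duplication by EC in the reflexive case. By Proposition~\ref{open}(4), all demands are met within the block. Conclude as in Theorem~\ref{complete}.
\end{proof}

This answers the question left open in \cite{Tanter}. The case of KB can also be extracted from \cite{GL}, whose restart rule is derivable from Sym, $\Box$L, and EWR.

\section{Failure of completeness for arbitrary logical rules}\label{sec:fail}

Tanter's counter-example for S4 lives in a three-valued model. To deal with all logical inferences at once, we need ordinary Kripke models. Their frames will lie outside $\CC$, but structural rules will be unable to detect this using signed subformulas of the end hypersequent.

Given $H$ and a model $\MM$, let $\tp(x)$ be the set of members of $\Sub(H)$ realized at~$x$.

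\begin{prop}\label{criterion}
Let $\MM$ be a counter-example to $H$. Suppose that for each branch $w_0,\dots,w_n$ of $\MM$ there is a labelled frame $(\GG,\mu)$, with $\GG\in\Hull$ and labels included in $\Sub(H)$, such that
\begin{enumerate}
\item $\tp(w_0)\HSeq\dots\HSeq\tp(w_n)$ fits $(\GG,\mu)$, and
\item $\MM$ is a counter-example to every hypersequent that fits $(\GG,\mu)$.
\end{enumerate}
Then no Do\v{s}en calculus for $\CC$ proves $H$.
\end{prop}

\begin{proof}
Call a hypersequent \emph{bad} if its components are subsets of $\Sub(H)$ and $\MM$ is a counter-example to it. A logical inference with a bad conclusion has a bad premise, by definition. A bad conclusion of a structural inference fits one of the given labelled frames, by (1). By Proposition~\ref{fit} so does a premise, and this premise is bad by (2). Since derivations are finite, no bad hypersequent is provable.
\end{proof}

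Our examples have empty succedents, and their formulas are built from literals by $\land$, $\lor$, $\Box$, and $\Diamond$. The \emph{parts} of such a hypersequent are its subformulas in this syntax, with literals taken as indivisible. Each signed subformula is realized exactly where a corresponding part is true. So $\tp(x)\subseteq\tp(y)$ whenever all parts true at $x$ are true at $y$.

\begin{prop}\label{sim}
Let $\MM=\langle W,R,V\rangle$ be a counter-example to such an $H$, and let $R\subseteq R'$ with $\langle W,R'\rangle\in\Hull$. Suppose $\preceq$ is a reflexive relation on $W$ such that, whenever $x\preceq y$,
\begin{enumerate}
\item if $xR'x'$, there is a $y'$ with $yRy'$ and $x'\preceq y'$, and
\item every part of $H$ that is a literal or begins with $\Box$, and is true at $x$, is true at $y$.
\end{enumerate}
Then no Do\v{s}en calculus for $\CC$ proves $H$.
\end{prop}

\begin{proof}
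By induction, (2) holds for all parts; the case of $\Diamond$ uses (1) and $R\subseteq R'$. So $x\preceq y$ implies $\tp(x)\subseteq\tp(y)$. By reflexivity and (1), every $R'$-branch is termwise $\preceq$ some $R$-branch. Apply Proposition~\ref{criterion} with $\GG=\langle W,R'\rangle$ and $\mu=\tp$.
\end{proof}

The variable $t$ will be true everywhere in our models. Given formulas placed at some of the positions $0,\dots,n$, let $\alpha_k$ be the conjunction of those at position $k$, or $t$ if there are none. Their \emph{path sequent} is
\[
\alpha_0\land\Diamond(\alpha_1\land\Diamond(\dots\land\Diamond\alpha_n))\Seq{}.
\]

\begin{prop}\label{fail-inf}
If $\FF_\omega$ has a shortcut, no Do\v{s}en calculus for $\CC$ is sequent complete.
\end{prop}

\begin{proof}
Let $i\to j$ be a shortcut of $\FF_\omega$. Then $\{i+1\}$ is a cluster. This is clear if there is no backward edge. Otherwise, by Proposition~\ref{shape}(1), the clusters are $[c,\infty)$ and the singletons below $c$. The skipped world must then be below $c$, and hence so is $i+1$. In particular, no backward edge $u\to v$ has $v\le i+1\le u$.

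Choose $n$ with $i\to j$ in $\FF_n$. Let $H$ be the path sequent on $0,\dots,n$ with
\[
A=\Box\bigl(\lnot z\lor\Diamond(\lnot q\land\Diamond^{n-j}t)\bigr)\text{ at }i,\qquad
B=\Box(p\land q)\text{ at }i+1,\qquad z\text{ at }j.
\]
Suppose these hold along a branch $w_0,\dots,w_n$ of a frame in $\CC$. Since $w_iRw_j$, there is a branch $w_0,\dots,w_j,u_{j+1},\dots,u_{n+1}$ with $q$ false at $u_{j+1}$. By shifting, $i+1\to j+1$ in $\FF_{n+1}$. So $w_{i+1}Ru_{j+1}$, contradicting $B$. Thus $H$ is valid on $\CC$.

Our model has the worlds $0,\dots,i+1$, and worlds $(m,a)$ for $m\ge i+2$ and $a\in\{1,2,3,4\}$. The \emph{position} of $m$ or $(m,a)$ is $m$. The \emph{left wing} consists of $i+1$ and all $(m,1)$ and $(m,2)$. The \emph{right wing} consists of all $(m,3)$ and $(m,4)$. Let $xR'y$ iff $\FF_\omega$ has an edge from the position of $x$ to that of $y$, and $x,y$ are not in opposite wings. No edge leaves a wing, so no branch meets both. Since branches project to branches of $\FF_\omega$, this serial frame is in $\Hull$.

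Obtain $R$ by deleting the edges from $[0,i]$ to the worlds $(m,1)$ and $(m,2)$, and from $i+1$ to the worlds $(m,2)$. Make $z$ true exactly at positions $\ge i+2$, make $p$ false exactly at the $(m,2)$, and make $q$ false exactly at the $(m,4)$. Then $B$ holds at $i+1$. Also $A$ holds at $i$, since all successors of $i$ satisfying $z$ are in the right wing. The branch $0,\dots,i+1,(i+2,1),\dots,(n,1)$ shows that we have a counter-example to $H$.

Let $\preceq$ consist of the identity and the pairs $(m,a)\preceq(m,a')$ with $a\in\{1,2\}$ and $a'\in\{1,3\}$. We check Proposition~\ref{sim}(1). For a pair of the second kind, a step to $(m',1)$ or $(m',2)$ is matched by a step to $(m',a')$. For an identity pair only the deleted edges matter. Those from $[0,i]$ are matched by steps to $(m,3)$, and those from $i+1$ by steps to $(m,1)$. For (2), literals that are parts of $H$ are preserved, because $\lnot p$ is not a part. The only boxed parts are $A$ and $B$. Both are false at $(m,1)$ and $(m,2)$, as the successor $(m+1,2)$ shows.
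\end{proof}

For transitive frames the sequent just constructed is, apart from the inessential conjunct $t$,
\[
\Box(z\to\Diamond\lnot q)\land\Diamond(\Box(p\land q)\land\Diamond z)\Seq{}.
\]
A shortcut of a finite $\FF_n$ may cease to be one when $n$ grows and clusters merge. This case needs a different example.

\begin{prop}\label{fail-fin}
If $\CC$ has a shortcut but $\FF_\omega$ has none, no Do\v{s}en calculus for $\CC$ is sequent complete.
\end{prop}

\begin{proof}
Let $i\to j$ be any shortcut of any $\FF_n$. In $\FF_\omega$, the world $i+1$ shares a cluster with $i$ or $j$. So $i+1\ge c$, there is a backward edge, and $E=1+d\ZZ$ for some $d$. The interval $[i+1,j]$ is not within one cluster of $\FF_n$. Hence $j$ is not cyclic in $\FF_n$, and neither is any later world. Also, $\CC$ is not serial. Otherwise $\FF_n$ would be a restriction of $\FF_\omega$, and the more than $d$ worlds of $[i+1,j]$ would be mutually reachable.

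Fix a shortcut $i_0\to j_0$, and take the largest $n$ such that it is a shortcut of $\FF_n$. Then for some $v<j_0$, the world $v+1$ reaches $v$ in $\FF_{n+1}$, say in $s$ steps, but does not reach $v$ in $\FF_n$. Now choose a shortcut $i\to j$ of $\FF_n$ with $j$ maximal. Then $v<j$, and the only edges of $\FF_n$ leaving worlds $k\ge j$ are $k\to k+1$.

Let $H$ be the path sequent on $0,\dots,n$ with
\[
A=\Box(\lnot z\lor\Diamond^{n+1-j}t)\text{ at }i,\qquad z\text{ at }j,\qquad
\lnot q\text{ at }v,\qquad \Box^sq\text{ at }v+1.
\]
If these hold along a branch $w_0,\dots,w_n$ of a frame in $\CC$, then $w_iRw_j$, and so $w_0,\dots,w_j$ extends to a branch with $n+1$ steps. Hence $w_{v+1}R^sw_v$, a contradiction. Thus $H$ is valid on $\CC$.

Let $g$ be the last world in the cluster of $i$ in $\FF_n$, and put $P=[0,g]$. Then $g+2\le j$, and no edge enters $P$ from outside. There is an endomorphism $\pi$ of the subframe $P$ with $\pi(i)=g$. If $i=g$, take the identity. Otherwise $g$ is cyclic, and we restrict to $P$ an infinite branch that runs around a cycle through $g$ and has $g$ at index $i$.

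Add to $\FF_n$ new worlds $m'$ for $g<m\le n$, and put $\pi(m')=m$. Let $R'$ consist of the edges of $\FF_n$ and the pairs $(x,m')$ such that $x$ is primed or in $P$, and $\pi(x)\to m$ in $\FF_n$. We check that this frame is in $\Hull$. Branches within $\FF_n$ are covered by Proposition~\ref{basic}(1). Any other branch $w_0,\dots,w_r$ consists of worlds in $P$ followed by primed worlds, and $\pi$ maps it to a branch of $\FF_n$. So if $k\to l$ in $\FF_r$, then $\pi(w_k)\to\pi(w_l)$. If $w_l$ is primed, this gives $w_kR'w_l$. Otherwise $w_k,w_l\in P$, and we are done if $i=g$. If $i<g$, every world of $P$ has a successor in $P$. The part of the branch in $P$ can then be prolonged within $P$ to $r$ steps, and again $w_k\to w_l$.

Obtain $R$ by deleting the edge from $i$ to $j$. Make $z$ true exactly at $j$ and $(g+1)'$, and make $q$ false exactly at $v$. Since $n-g-1\ge n+1-j$, the formula $\Diamond^{n+1-j}t$ holds at $(g+1)'$. So $A$ holds at $i$ and at all primed worlds. Also $\Box^sq$ holds at $v+1$, which does not reach $v$. The branch $0,\dots,n$ shows that we have a counter-example to $H$.

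Let $\preceq$ consist of the identity and the pairs $j+l\preceq(g+1+l)'$ for $0\le l\le n-j$. The deleted edge is matched by the edge from $i$ to $(g+1)'$. The only possible step from $j+l$ is to $j+l+1$, and it is matched by the next primed world. Related worlds agree on all variables, and all boxed parts of $H$ hold at all primed worlds. So Proposition~\ref{sim} applies.
\end{proof}

It remains to treat classes without shortcuts that violate $(\dagger)$.

\begin{prop}\label{fail-B}
If $\CC$ has type B, no Do\v{s}en calculus for $\CC$ is hypersequent complete.
\end{prop}

\begin{proof}
Choose $n$ with $c+2$ in the core of $\FF_n$. Put $k=n-c-2$ and
\[
\gamma=\Diamond\bigl((\Box\Box p\lor\Box\Box q)\land\Diamond^kt\bigr),\qquad
H=\emp^c\HSeq(\lnot p\Seq{})\HSeq(\gamma\Seq{})\HSeq(\lnot q\Seq{})\HSeq\emp^k.
\]
In a counter-example along $w_0,\dots,w_n$ on a frame in $\CC$, we would have $w_{c+1}Rw_c$. A witness $u$ for $\gamma$ would also stand at position $c+2$ of a branch with $n$ steps, after $w_{c+1}$, so $uRw_{c+1}$. Then $u$ would reach both $w_c$ and $w_{c+2}$ in two steps, which is impossible. So $H$ is valid on $\CC$.

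Let $\MM$ have reflexive worlds $1,2,3,3',4,5$, and further edges
\[
1\leftrightarrow2\leftrightarrow3,\qquad 3'\leftrightarrow4\leftrightarrow5,\qquad
3\to1,\quad 3\to4,\quad 3'\to2,\quad 3'\to5.
\]
Make $p$ false only at $2$, and $q$ false only at $4$. Then $\Box\Box q$ holds at $1$ and $\Box\Box p$ at $5$. The branch $2,\dots,2,3,4,\dots,4$ shows that $\MM$ is a counter-example to $H$. At both $3$ and $3'$, the true parts of $H$ are exactly $p$, $q$, $\gamma$, and the $\Diamond^lt$. These are also true at $1$ and $5$. So $\tp(3)=\tp(3')\subseteq\tp(1)\cap\tp(5)$.

Let $\GG$ be the reflexive and symmetric path $1\leftrightarrow2\leftrightarrow3\leftrightarrow4\leftrightarrow5$, labelled by $\tp$. It is in $\Hull$, since $E\subseteq\{-1,0,1\}$. A branch of $\GG$ becomes a branch of $\MM$ with the same labels if we prime each maximal string of $3$s that follows a $4$. Conversely, take a branch of $\MM$. Replace each maximal string of $3$s followed by $1$ with $1$s, and each maximal string of $3'$s followed by $5$ with $5$s. Then remove the remaining primes. The result is a branch of $\GG$ with labels at least as large. So Proposition~\ref{criterion} applies.
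\end{proof}

\begin{prop}\label{fail-TZ}
If $\CC$ has type T or Z and violates $(\dagger)$, no Do\v{s}en calculus for $\CC$ is hypersequent complete.
\end{prop}

\begin{proof}
The class is not serial; in type T this follows from Proposition~\ref{basic}(2). In type T, $\FF_{c+1}$ has no cycle, and so has only the edges $i\to i+1$. In either type, $c+1$ has no successor in $\FF_{c+1}$ other than possibly itself, since a backward edge from it would have to end in $c$.

Choose $n$ with $c+1$ in the core of $\FF_n$. In type Z, let $c+1$ reach $c$ in $s$ steps in $\FF_n$. Put
\[
H=\emp^c\HSeq(\beta\Seq{})\HSeq(\lnot q\Seq{}),\qquad
\beta=\begin{cases}\Diamond^{n-c}t\land\Box\Box q&\text{in type T,}\\
\Diamond(\Diamond^{n-c-1}t\land\Box^{s+1}q)&\text{in type Z.}\end{cases}
\]
In a counter-example along $w_0,\dots,w_{c+1}$ on a frame in $\CC$, the formula $\beta$ extends $w_0,\dots,w_c$ to a branch with $n$ steps. In type T we get $w_cRw_cRw_{c+1}$. In type Z we get $uR^sw_cRw_{c+1}$ for the witness $u$ of $\beta$. Either way $q$ holds at $w_{c+1}$, a contradiction. So $H$ is valid on $\CC$.

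Attach to the world $c$ of $\FF_{c+1}$ an infinite outgoing path of new worlds, and add a disjoint copy of $\FF_\omega$. Make $q$ false only at the world $c+1$ of $\FF_{c+1}$. This model is a counter-example to $H$ along $0,\dots,c+1$. We apply Proposition~\ref{criterion} with $\mu=\tp$. A branch through the world falsifying $q$ stays in $\FF_{c+1}$, and we take $\GG=\FF_{c+1}\in\CC$. For any other branch take $\GG$ to be the copy of $\FF_\omega$, where every part of $H$ except $\lnot q$ is true at all worlds. Condition (2) holds because both choices are subframes of the model.
\end{proof}

\section{The classification}\label{sec:class}

\begin{thm}\label{main}
Let $\CC$ be a Horn class.
\begin{enumerate}
\item $\CC$ has a sequent complete Do\v{s}en calculus iff it has no shortcuts and has the same modal logic as $\Hull$.
\item $\CC$ has a hypersequent complete Do\v{s}en calculus iff, in addition, $(\dagger)$ holds.
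\end{enumerate}
In each case, if there is such a calculus, then $\RC$ is one.
\end{thm}

\begin{proof}
If the logics differ, some formula $\phi$ is valid on $\CC$ but not on $\Hull$. Then ${}\Seq\phi$ is unprovable, by Proposition~\ref{fit}. Shortcuts are excluded by Propositions~\ref{fail-inf} and~\ref{fail-fin}. The necessity of $(\dagger)$ in (2) follows from Propositions~\ref{fail-B} and~\ref{fail-TZ}. Conversely, if the logics agree, $\CC$ and $\Hull$ have the same valid hypersequents, and Theorem~\ref{complete} applies.
\end{proof}

In the corollaries, each logic stands for the class of all its frames.

\begin{cor}\label{cube}
The fifteen logics of the modal cube divide as follows.
\begin{enumerate}
\item K, D, T, KB5, and S5 have hypersequent complete Do\v{s}en calculi.
\item KB, KDB, and KTB have sequent complete Do\v{s}en calculi, but no hypersequent complete ones.
\item K4, KD4, S4, K5, KD5, K45, and KD45 have no sequent complete Do\v{s}en calculi.
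\end{enumerate}
\end{cor}

\begin{proof}
The classes in (1) and (2) equal their hulls; for KB5, use its definition by symmetry and transitivity. In each, every $\FF_n$ has no long edges or is a single cluster, so there are no shortcuts. K and D have type K. T has type T, with $0\to0$ in $\FF_1$. KB5 and S5 have type Z, with $1\to0$ in $\FF_1$. The classes in (2) have type B.

For K4, KD4, and S4, the edge $0\to2$ is a shortcut of $\FF_2$. The remaining four classes contain the frame $\langle\NN,\NN\times(\NN\setminus\{0\})\rangle$, so no edge of $\FF_\omega$ ends in $0$. Glue two copies of $\FF_\omega$ at $0$. Every branch stays in one copy, so the result is in $\Hull$. It is not euclidean, and hence does not validate axiom~5.
\end{proof}

\begin{cor}\label{SL}
Let $L$ be K or D extended by one axiom $\Diamond^k\Box p\to\Box^lp$. Then $L$ has a sequent complete Do\v{s}en calculus iff $l=0$ or $(k,l)=(0,1)$. It has a hypersequent complete one iff $(k,l)$ is $(0,0)$ or $(0,1)$, or else $l=0$, $k\ge2$, and the base logic is D.
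\end{cor}

\begin{proof}
The frame condition is $xR^ky\land xR^lz\to yRz$. The pairs $(0,0)$, $(0,1)$, and $(1,0)$ are covered by Corollary~\ref{cube}. If $k=0$ and $l\ge2$, there are no backward edges, so $0\to l$ is a shortcut. If $k,l\ge1$, the gluing argument applies: take $x=0$, take $y=k$ in one copy, and take $z=l$ in the other.

Let $l=0$ and $k\ge2$. Then $\CC=\Hull$. The directed cycle with $k+1$ worlds is in $\CC$, so all members of $E$ are congruent to $1$ modulo $k+1$. Hence $\FF_n$ has only successor edges for $n<k$. For $n\ge k$ it is a single cluster. So there are no shortcuts, and the type is Z, with $c=0$. As $1\to0$ is not an edge, $(\dagger)$ holds iff $\CC$ is serial, that is, iff the base logic is D.
\end{proof}

\begin{example}
For $\mathrm{K}+\Box^m(\Box p\to p)$, the frame $\FF_n$ is a path with loops at $m,\dots,n$. So $\RC$ is hypersequent complete for every $m$. For $\mathrm{K}+(\Diamond^m\top\to(\Box p\to p))$ the loops are at $0,\dots,n-m$. Here $\RC$ is always sequent complete, but a hypersequent complete Do\v{s}en calculus exists only for $m\le1$.
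\end{example}

The signs in Definition~\ref{dosen} cannot be ignored. Without them, cuts on subformulas would count as logical inferences, and Parisi's calculus for S4 would be sequent complete. That calculus extends RK by EC and by a rule EW which inserts an empty component anywhere. Allow both signs of each subformula in labels, and use only plain steps. By cut, each maximal label contains $+\phi$ or $-\phi$ for every subformula $\phi$. If $+\Box\phi\in\lambda(x)$ and $-\phi\in\lambda(y)$, where $y$ is $x$ or a descendant of $x$, then the history of $y$ is provable by $\Box$L, EW, EC, and weakening. So the reflexive transitive closure of the tree carries a counter-example.

\section{Conclusion}

For Horn classes, Theorem~\ref{main} determines when relational hypersequents can combine Do\v{s}en's principle with cut-free completeness, in the sense of Definition~\ref{dosen}. For the two logics singled out by Burns and Zach the answers differ. There is no such calculus for S4, even for sequents. For B there is one for sequents, namely Parisi's, and none for hypersequents. The theorem also shows that the failures are not due to his choice of rules for $\Box$: if any logical rules yield a complete Do\v{s}en calculus for a Horn class, his do. We do not know whether this remains true for arbitrary frame classes. Our negative results also make no claim about richer structures, such as trees of sequents.

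\end{document}
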